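# Optimal Generic Outlier Detection in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of $(\epsilon,\rho)$-outlier arm groups, a problem of Ban and He in which a learner ranks $n$ arms so that every small, well-separated group comes first. Their algorithm GOLD is guaranteed for $\epsilon>e^{1/16}-1$, with a cost bounded through the smallest gap between any two arms. We give a polynomial-time algorithm that is correct for every $\epsilon>0$, and whose cost depends instead on the largest gap $\gamma$ among the normal arms. For fixed $\rho$, bounded $\epsilon$, large $n$ and error probability $\delta$, it attains the minimax number of pulls, which we show to be
$$\Theta\Big(\frac{n}{\gamma^2}\Big[\log\frac n\delta+\frac1{\epsilon^2}\log\frac{\min\{n,\lceil1/\epsilon\rceil\}}{\delta}\Big]\Big).$$
We also prove finite-confidence upper and lower bounds for each individual Gaussian instance. The upper bound has the optimal leading constant, and its dependence on $n$ cannot be improved.

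## 1 Introduction

In a pure exploration Multi-Armed Bandit (MAB) problem, a learner pulls arms until it can answer a question about their expected rewards with error probability at most $\delta$. Classical questions ask for the best arm or the best few arms [6, 7, 9].

This paper concerns outlier arms. Ban and He [1] call a group of fewer than $(1-\rho)n$ arms an outlier group if its distance to the other arms exceeds $1+\epsilon$ times every neighborhood distance among those arms. Their main theorem states that, for $\epsilon>e^{1/16}-1$, the algorithm GOLD ranks all such groups first with probability at least $1-\delta$. For rewards in $[0,1]$, their bound on the number of pulls is
$$O\Big(\frac{n\phi^2}{\hat\Delta^2}\log\frac{n\phi}{\hat\Delta\delta}\Big),\qquad \phi=\frac{1+\epsilon}{1+\epsilon-e^{1/16}},\tag{1}$$
where $\hat\Delta$ is the smallest difference between two expected rewards. (The square on $\hat\Delta$ is absent from their statement but present in their proof.)

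This guarantee has three limitations. First, it excludes small $\epsilon$. Second, two nearly equal normal arms make (1) arbitrarily large, even when their order is irrelevant. Third, no lower bound accompanies it. Our contributions are as follows.

1. We propose a polynomial-time algorithm, Scale–Anchor–Sieve (SAS), that is correct for every $\epsilon>0$ (Theorem 5.1).
2. We bound its cost through a scale $\gamma\ge\hat\Delta$. The bound is never worse than (1), and is better by a factor that can be arbitrarily large (Theorem 5.2).
3. We prove a lower bound that matches it up to an absolute constant in $n,\rho,\epsilon,\gamma$ and $\delta$, whenever $n\ge16$, $\epsilon\le10$ and $1-\rho\ge n^{-1/2}$ (Theorem 5.3).
4. On a Gaussian instance with characteristic time $H$, we show that every algorithm needs $\frac H2\log\frac1{4\delta}$ pulls. For $H\geq1$, a second algorithm uses $(1+\eta)H\log\frac1\delta+O_\eta(Hn+H\log\log(e+H))$ pulls, and the term $Hn$ is unavoidable (Theorem 5.4).

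Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithms, Section 5 analyzes them, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Related Work

**MAB problems.** Our selection routine is a weighted form of median elimination [6], and our sieve adapts the halving idea of [6, 8]. Our lower bounds use the change of measure of [12], and Lemma 5.4 is in the spirit of the subset selection bound of [9].

Track-and-Stop [7] is instance-optimal as $\delta\to0$. Degenne and Koolen [5] extended it to problems with several correct answers, a class that includes ours. Their upper and lower bounds are asymptotic. Poiani et al. [13] gave finite-confidence upper bounds for both algorithms; already their single-answer bound has an additive term $10n^4$.

For Gaussian problems with a unique answer, Chen et al. [4] obtained $O(H(\log\frac1\delta+n^3+n\log\frac1\Delta))$ pulls, where $\Delta$ is the Euclidean distance to the nearest instance with another answer. They also showed that $\Omega(Hn)$ can be necessary. Our second algorithm uses the explore-then-verify scheme of [4, 10] and the plug-in weights of [7]. A new exploration bound (Lemma 5.5) lowers $n^3$ to $n$ and allows several correct answers.

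**Outlier detection.** Distance-based outliers in a fully observed data set are surveyed in [2]. In the bandit setting, gaps between adjacent arms have been used for clustering [3, 11]. Those works identify the largest gaps exactly, so their cost grows when gaps nearly tie.

**Outlier detection in MAB.** Zhuang et al. [16] and Zhang et al. [14] look for arms above a threshold built from the mean and the standard deviation. Zhu et al. [15] use the median and the median absolute deviation. These targets differ from that of [1], which to our knowledge is the only earlier work on $(\epsilon,\rho)$-outliers. The problem, and the idea of grouping arms into communities, come from [1].

## 3 Problem Definition

Arm $i\in\{1,\dots,n\}$ has expected reward $y_i$. Rewards are independent and 1-sub-Gaussian: a reward $x$ of arm $i$ satisfies $\mathbb Ee^{t(x-y_i)}\le e^{t^2/2}$ for all $t$. This covers unit-variance Gaussian rewards and, after scaling, bounded rewards. Fix $\epsilon>0$, $\rho\in(1/2,1)$ and $\delta\in(0,0.1]$, and put
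$$k=(1-\rho)n,\qquad\kappa=\min\{k,\,n-2k\},\qquad M=\min\{\kappa,\,1/\epsilon\}.$$
We assume $k>1$, since otherwise no outlier group exists. The letters $C,c$ and the $O(\cdot)$ notation refer to absolute constants, and $\log_+=\max\{\log,0\}$.

Sort the expected rewards as $y_{(1)}\le\dots\le y_{(n)}$. For $1\le j<n$, *gap $j$* has length $d_j=y_{(j+1)}-y_{(j)}$.

**Definition 3.1 (Window).** A window is a nonempty interval $W=[a,b]$ of fewer than $k$ sorted positions such that each of $a-1$ and $n-b$ is either $0$ or greater than $k$. Gap $j$ *touches* $W$ if $a-1\le j\le b$. The *boundary gaps* of $W$ are gap $a-1$ (if $a>1$) and gap $b$ (if $b<n$). We write $w(W)$ for the largest length of a gap that does not touch $W$.

**Definition 3.2 ($(\epsilon,\rho)$-outlier arm group).** The arms in a window $W$ form an outlier group, and $W$ is an *outlier window*, if $d_j>(1+\epsilon)w(W)$ for every boundary gap $j$ of $W$.

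This is Definition 3.2 of [1] in sorted form. Indeed, $w(W)$ is the largest neighborhood distance of a normal arm, and the conditions on $a,b$ are their Constraint (2).

**Problem Definition.** A ranking $\Omega$ of the arms is *valid* for $y$ if every outlier group of $y$ is a prefix of $\Omega$. An algorithm is *$\delta$-correct* if, on every instance with distinct expected rewards, it stops almost surely and returns a valid ranking with probability at least $1-\delta$. The aim is to minimize its number of pulls $T$.

We use two measures of difficulty.

**Definition 3.3 (Normal scale).** $\gamma(y)=\min_W w(W)$, where $W$ ranges over all windows.

Clearly $\gamma\ge\hat\Delta$. At most $\lceil k\rceil$ gaps touch a window, so $\gamma\ge G$ whenever more than $\lceil k\rceil$ gaps have length at least $G$. Sorting does not increase distances in the maximum norm, so
$$|d_j(y)-d_j(z)|\le2\|y-z\|_\infty,\qquad|\gamma(y)-\gamma(z)|\le2\|y-z\|_\infty.\tag2$$

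**Definition 3.4 (Characteristic time [5]).** For a probability vector $v$, let $\|x\|_v^2=\sum_iv_ix_i^2$. Define
$$F(y;\Omega,v)=\inf\{\|z-y\|_v:\ \Omega\text{ is not valid for }z\},\qquad D(y)=\max_{\Omega,v}F(y;\Omega,v),\qquad H(y)=\frac2{D(y)^2}.$$

The maximum is attained because $F^2$ is an infimum of linear functions of $v$. The triangle inequality gives
$$|F(y;\Omega,v)-F(z;\Omega,v)|\le\|y-z\|_v.\tag3$$

## 4 Proposed Pulling Algorithms

### 4.1 Preliminaries

For $\zeta\le1$ and $p\le1/2$, a *$(\zeta,p)$-estimate* of a quantity is computed from fresh pulls and is within $\zeta$ of that quantity with probability at least $1-p$. When it is within $\zeta$, we call it *accurate*. The average of $\lceil2\zeta^{-2}\log(2/p)\rceil$ rewards of arm $i$ is a $(\zeta,p)$-estimate of $y_i$.

**Procedure Select$(\zeta,p)$.** The input is a set of items $j$ with known weights $\omega_j\ge1$ and unknown values that can be estimated. Write $\omega(A)$ for the total weight of a set $A$. Initially $A$ contains all items. In round $u=1,2,\dots$, while $A\ne\emptyset$:

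1. Put $\zeta_u=(3/4)^u\zeta/12$ and $p_u=2^{-u}p/4$. Take a $(\zeta_u,p_u)$-estimate of each item of $A$, and sort $A$ by decreasing estimate.
2. Find the shortest initial segment of weight greater than $\omega(A)/2$. Its last item becomes a *finalist* and receives a new $(\zeta/4,p_u)$-estimate. Its other items form the new $A$.

Return the finalist with the largest new estimate.

**Definition 4.1 (Cuts and communities).** Given estimates $\hat y$ and a radius $r$, place the arms in positions $1,\dots,n$ by increasing $\hat y_i$, and write $\hat d_j=d_j(\hat y)$. An index $j$ is a *cut* if $\hat d_j>2r$. The cuts divide the arms into consecutive *communities*. The communities just below and just above cut $j$ are $\mathcal M_j^-$ and $\mathcal M_j^+$, and the weight of the cut is $\omega_j=|\mathcal M_j^-|+|\mathcal M_j^+|$.

**Procedure Gap$(j,\zeta,p)$.** Run Select$(\zeta/4,p/4)$ with unit weights on $\mathcal M_j^-$ with values $y_i$, and on $\mathcal M_j^+$ with values $-y_i$. Take a $(\zeta/4,p/4)$-estimate of each of the two selected arms. Return the estimate for the upper arm minus the estimate for the lower arm.

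### 4.2 SAS Algorithm

SAS takes $\epsilon,\rho,\delta$ and a starting radius $r_0\in(0,1]$, by default $r_0=1$. If $\epsilon>1$, it runs with $\epsilon=1$, which can only add outlier groups.

*Step 1: Find the scale.* In epoch $s=1,2,\dots$, put $r=r_02^{-s}$ and take an $(r,\delta/(8ns^2))$-estimate $\hat y_i$ of every arm. Leave the loop when $\gamma(\hat y)\ge6r$. Form the cuts from the final $\hat y$ and $r$; the stopping condition guarantees at least one. Put $\alpha=\epsilon r$.

*Step 2: Find an anchor.* Run Select$(\alpha,\delta/4)$ on the cuts, with weights $\omega_j$ and with Gap as the estimator of $d_j$. Call the result $j^\star$. If $j^\star\le k$, return the arms by increasing position. If $j^\star\ge n-k$, return them by decreasing position.

*Step 3: Sieve the cuts.* Put $\ell_j=\hat d_j-2r$ for every gap $j$. To *certify* a cut $j$ at level $p$ means to set
$$\ell_j\leftarrow\max\{\ell_j,\ \mathrm{Gap}(j,\alpha,p)-\alpha\}.$$
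Let $J$ be the set of cuts with $k<j<n-k$ and $|j-j^\star|<k$. Certify $\min J$ and $\max J$ at level $\delta/8$, and let $J^\circ$ be the rest of $J$.

If $\kappa\le1/\epsilon$, certify every $j\in J^\circ$ at level $\delta/(4|J^\circ|)$.

Otherwise put $L=\lceil16/\epsilon^2\rceil$, split $[-\alpha,(L-1)\alpha)$ into $L$ bins of width $\alpha$, and let $A=\{j\in J^\circ:\hat d_j\le10r/\epsilon\}$. In round $u=1,2,\dots$, while $A\ne\emptyset$:

1. Put $p_u=2^{-u}\delta/(32L)$ and $\tau=\omega(A)/(4L)$. Place each $j\in A$ in the bin containing Gap$(j,\alpha,p_u)$, if there is one.
2. Scan each bin by increasing $j$, marking cuts while the cumulative weight is at most $\tau$. Certify at level $p_u$ the first cut that takes the cumulative weight above $\tau$, if any.
3. Repeat the scan by decreasing $j$. The cuts marked in either scan form the new $A$.

*Step 4: Return $\Omega$.* Give the arm in position $t$ the score
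$$S[t]=\min\Big\{\max_{j<t}\ell_j,\ \max_{j\ge t}\ell_j\Big\},\qquad\max\emptyset=-\infty,$$
and return the arms by decreasing score.

Every $\ell_j$ must be a lower bound on $d_j$, but only those at boundary gaps must be tight. The sieve exploits this to avoid a union bound over all gaps at the fine accuracy $\alpha$. The running time is polynomial in $n$ and $T$.

### 4.3 EV Algorithm

The Explore–Verify algorithm (EV) has a further parameter $\eta\in(0,1/400]$. Epoch $s=1,2,\dots$ uses only its own pulls, in *batches* of $4^s$ during exploration, and the numbers
$$\theta_s=\eta^{-3/2}2^{-s},\qquad\beta_s=\frac2{1-\eta}\Big(\log\frac{2s^2}\delta+\frac n{\eta^3}\Big).$$

*Step 1: Explore.* Draw one batch from every arm. For $t=1,\dots,n$, let $\hat y^t$ be the current empirical means, and choose $(\Omega_t,v_t)$ attaining $D(\hat y^t)$. Then draw one more batch from a random arm $I_t\sim v_t$. Finally, pick $U$ uniformly from $\{1,\dots,n\}$ and put $(\Omega,v,\hat D)=(\Omega_U,v_U,D(\hat y^U))$.

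*Step 2: Verify.* If $\hat D<\theta_s$, go to the next epoch. Otherwise put $B=\beta_s/((1-3\eta)\hat D)^2$, and let $\bar y_i$ be the mean of $\lceil Bv_i\rceil$ fresh pulls of arm $i$ (coordinates with $v_i=0$ play no role). Return $\Omega$ if $F(\bar y;\Omega,v)>(1-3\eta)\hat D$, and otherwise go to the next epoch.

## 5 Theoretical Analysis

We first establish the correctness and the cost of SAS. We then prove its minimax optimality, and finally turn to individual instances.

### 5.1 Correctness Analysis of SAS

**Theorem 5.1.** *Let $\epsilon>0$ and $\rho\in(1/2,1)$. On every instance with $\gamma(y)>0$, SAS stops almost surely and returns a valid ranking with probability at least $1-\delta$. In particular, SAS is $\delta$-correct.*

The proof uses three lemmas, in which $\epsilon\le1$. They and the theorem are proved in the Appendix. The first lemma describes the outcome of Step 1.

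**Lemma 5.1.** *Let $\mathcal E$ be the event that all estimates in Step 1 are accurate. Then $\mathbb P(\mathcal E)\ge1-\delta/4$, and on $\mathcal E$:*

1. *$|\hat d_j-d_j|\le2r$ for every $j$, and $\gamma(y)\ge4r$.*
2. *Every cut $j$ satisfies $d_j=\min_{i\in\mathcal M_j^+}y_i-\max_{i\in\mathcal M_j^-}y_i$.*
3. *Every boundary gap $j$ of an outlier window $W$ is a cut with $d_j>w(W)+4\alpha$, and the arms placed in the positions $W$ are exactly the arms of that outlier group.*

The second lemma shows that a nearly largest gap can be found with no factor $\log n$.

**Lemma 5.2.** *Suppose a $(\zeta,p)$-estimate of item $j$ always takes $O(\omega_j\zeta^{-2}\log\frac1p)$ pulls. Then Select$(\zeta,p)$ always takes $O(\sum_j\omega_j\zeta^{-2}\log\frac1p)$ pulls, and with probability at least $1-p$ it returns an item whose value is within $\zeta$ of the maximum. Moreover, Gap$(j,\zeta,p)$ always takes $O(\omega_j\zeta^{-2}\log\frac1p)$ pulls, and on $\mathcal E$ it is a $(\zeta,p)$-estimate of $d_j$.*

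The third lemma shows that the sieve loses no boundary gap.

**Lemma 5.3.** *Condition on an outcome of Steps 1 and 2 in which $\mathcal E$ holds, $k<j^\star<n-k$, and $j^\star$ touches every outlier window. With probability at least $1-\delta/2$, Step 3 ends with $\ell_j\le d_j$ for all $j$, and with $\ell_j>w(W)$ for every boundary gap $j$ of every outlier window $W$.*

### 5.2 Terminal Status of SAS

Define
$$\mathcal R(\gamma)=\frac1{\gamma^2}\Big[n\log\frac n\delta+\frac1{\epsilon^2}\Big(n\log\frac1\delta+\kappa\log_+M\Big)\Big].$$

**Theorem 5.2.** *Let $\bar\gamma=\min\{\gamma(y),r_0\}>0$. Both in expectation and with probability at least $1-\delta$, the number of pulls of SAS is*
$$O\Big(\mathcal R(\bar\gamma)+\frac n{\bar\gamma^2}\log\log\frac{er_0}{\bar\gamma}\Big).$$

*Proof.* We may assume $\epsilon\le1$, because for $\epsilon\ge1$ the first term of $\mathcal R$ dominates. By Lemma 5.2 and $\sum_j\omega_j\le2n$, Step 2 and the certification of $\min J$ and $\max J$ take $O(n\alpha^{-2}\log\frac1\delta)$ pulls.

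The communities next to the cuts of $J^\circ$ lie in positions $\min J+1,\dots,\max J$. There are fewer than $\min\{2k,n-2k\}\le2\kappa$ such positions, so $|J^\circ|\le2\kappa$ and $\omega(J^\circ)\le4\kappa$. If $\kappa\le1/\epsilon$, the rest of Step 3 therefore takes $O(\kappa\alpha^{-2}(\log\frac1\delta+\log_+\kappa))$ pulls.

Otherwise, each round calls Gap at most three times per cut of $A$, and marks weight at most $2L\tau=\omega(A)/2$. The rounds together take
$$O\Big(\sum_{u\ge1}2^{-u}\kappa\,\alpha^{-2}\log\frac{2^uL}\delta\Big)=O\Big(\kappa\alpha^{-2}\log\frac1{\epsilon\delta}\Big)$$
pulls. Thus, if Step 1 ends in epoch $s$ with radius $r_s=r_02^{-s}$, then always
$$T\le Q_s:=C\big(\mathcal R(r_s)+nr_s^{-2}\log s\big).$$

Let $s_1$ be the first epoch with $r_{s_1}\le\bar\gamma/8$. By (2), an epoch $s\ge s_1$ with accurate estimates ends Step 1. Hence $T\le Q_{s_1}$ on $\mathcal E$, and epoch $s_1+u$ is reached with probability at most $80^{-u}$. Since $Q_{s_1+u}=O(4^u(1+u)Q_{s_1})$, we also have $\mathbb ET=O(Q_{s_1})$. Finally, $r_{s_1}>\bar\gamma/16$, so $Q_{s_1}$ has the stated order. ∎

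Since $\gamma\ge\hat\Delta$ and $\phi\ge\max\{1,1/\epsilon\}$, this bound with $r_0=1$ is at most a constant times (1). The ratio $\gamma/\hat\Delta$ is unbounded even for fixed $n$.

### 5.3 Minimax Optimality of SAS

**Theorem 5.3.** *Let $n\ge16$, $k>2$, $\epsilon\le10$ and $\gamma_0\in(0,1]$. For every algorithm that is $\delta$-correct for unit-variance Gaussian rewards, there is an instance $y$ with distinct expected rewards, an outlier group and $\gamma(y)\ge\gamma_0$, on which*
$$\mathbb E_yT\ge\frac c{\gamma_0^2}\Big[n\log\frac k\delta+\frac1{\epsilon^2}\Big(n\log\frac1\delta+\kappa\log_+M\Big)\Big].$$
*The same holds for Bernoulli rewards if $\gamma_0\le c/n$.*

If also $k\ge\sqrt n$, then $\log\frac k\delta\ge\frac12\log\frac n\delta$. Theorems 5.2 and 5.3 then give
$$\inf_{\delta\text{-correct algorithms}}\ \sup_{y:\ \gamma(y)\ge\gamma_0}\mathbb E_yT=\Theta(\mathcal R(\gamma_0)).$$
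SAS attains this rate with $r_0=\gamma_0$. It also attains it with $r_0=1$, and hence without knowing $\gamma_0$, whenever $\gamma_0\ge e^{-n/\delta}$.

All three terms come from one lemma. Let $\mathcal B_1,\dots,\mathcal B_m$ be disjoint *blocks* of $q$ arms each. A *pattern* is a set $X\subseteq\bigcup_j\mathcal B_j$ with at most one arm in each block. Let $\sigma(X)$ be the set of blocks that $X$ meets. Given a base vector, let $y^X$ be obtained by raising the arms of $X$ by $\lambda>0$.

**Lemma 5.4.** *Suppose that, on every unit-variance Gaussian instance $y^X$, an algorithm stops almost surely and outputs $\sigma(X)$ with probability at least $1-\delta$. Then:*

1. *Some $X$ has $\mathbb E_XT\ge0.3\,mq\lambda^{-2}\log(m/\delta)$.*
2. *If $m=1$, some nonempty $X$ has $\mathbb E_XT\ge0.3\,q\lambda^{-2}$.*

### 5.4 Instance-wise Optimality of EV

**Theorem 5.4.** *Write $H=H(y)$. In (a) and (c), rewards are unit-variance Gaussian.*

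*(a) Every $\delta$-correct algorithm satisfies $\mathbb E_yT\ge\frac H2\log\frac1{4\delta}$ for every $y$.*

*(b) EV is $\delta$-correct, and whenever $H<\infty$,*
$$\mathbb E_yT\le(1+C\eta)H\log\frac1\delta+C\Big(\frac{(H+1)n}{\eta^3}+H\log\log(e+H)\Big).$$

*(c) If $n\ge16$, $k>2$ and $\epsilon\le\min\{1/16,n^{-1/2}\}$, then every $\delta$-correct algorithm has $\mathbb E_yT\ge c(H+1)n$ on some $y$ with distinct expected rewards.*

By (a) and (b), EV with $\eta=1/400$ is optimal up to a constant on every Gaussian instance with $H\ge1$, once $\log\frac1\delta\ge n+\log\log(e+H)$. The choice $\eta=(n/\log\frac1\delta)^{1/4}$ gives $\mathbb E_yT\le(1+o(1))H\log\frac1\delta$ as $\delta\to0$. This matches the bound $\liminf_{\delta\to0}\mathbb E_yT/\log\frac1\delta\ge H$ of [5, Theorem 1].

Part (a) holds at finite $\delta$ because the prefixes of a ranking are nested. The analysis of EV uses only (3), so it applies to any problem with finitely many answers and $0<D(y)<\infty$. Part (c) shows that the obstruction found in [4] for general problems already occurs in outlier detection.

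## 6 Conclusion

We extended the guarantee for generic outlier detection to every $\epsilon>0$, determined its minimax cost up to an absolute constant, and gave finite-confidence bounds for each instance. Three questions remain. For $k=n^{o(1)}$, the first terms of our minimax bounds differ, with $\log n$ above and $\log k$ below. We have not determined the rate as $\epsilon\to\infty$. We also do not know whether EV can run in polynomial time. The results are theoretical: constants were not optimized, and no experiments were run.

## Appendix

**Proof of Lemma 5.1.** A union bound gives $\mathbb P(\mathcal E^c)\le\sum_s\delta/(8s^2)\le\delta/4$. Part 1 follows from (2) and $\gamma(\hat y)\ge6r$.

If $j$ is a cut, every arm placed above it has a strictly larger expected reward than every arm placed below it. The communities are therefore in their true order, which gives part 2.

For part 3, $w(W)\ge\gamma(y)\ge4r$. Hence $d_j>(1+\epsilon)w(W)\ge w(W)+4\alpha$. In particular $d_j>4r$, so $\hat d_j>2r$ and $j$ is a cut. The claim about positions follows because cuts separate the arms correctly. ∎

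**Proof of Lemma 5.2.** The weight of $A$ at least halves in each round. The cost is thus
$$O\Big(\sum_j\omega_j\,\zeta^{-2}\sum_{u\ge1}(8/9)^u\big(u+\log\tfrac1p\big)\Big)=O\Big(\sum_j\omega_j\,\zeta^{-2}\log\tfrac1p\Big).$$

In round $u$, fix a best item of $A$. Say that the round fails if the estimate of this item is inaccurate, if the inaccurately estimated items weigh more than $\omega(A)/2$, or if the finalist's new estimate is inaccurate. Using Markov's inequality for the second event, this has probability at most $p_u+2p_u+p_u=2^{-u}p$.

Suppose no round fails. In round $u$ the segment contains an accurately estimated item. Either it also contains the best item, or that accurate item has an estimate at least as large as the best item's. In both cases the segment contains an item within $2\zeta_u$ of the best value in $A$. Hence some finalist is within $\sum_u2\zeta_u\le\zeta/2$ of the overall maximum. The final comparison loses at most another $\zeta/2$.

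In Gap, with probability at least $1-p$, both selections succeed and both estimates are accurate. Each extreme in Lemma 5.1(2) is then estimated within $\zeta/2$. The cost follows from the first part. ∎

**Proof of Lemma 5.3.** We first record where the gaps touching a window $[a,b]$ can lie. By Definition 3.1, such a gap $j$ satisfies
$$j<k\ \text{ if }a=1,\qquad j>n-k\ \text{ if }b=n,\qquad k<j<n-k\ \text{ otherwise}.\tag4$$
So every outlier window is of the third kind. Its boundary gaps are cuts, and they lie within distance $b-a+1<k$ of $j^\star$. They therefore belong to $J$.

Initially $\ell_j\le d_j$, and an accurate certification preserves this. An accurate certification of a boundary gap $j$ of an outlier window $W$ gives $\ell_j\ge d_j-2\alpha>w(W)$. The certifications of $\min J$ and $\max J$ are both accurate with probability at least $1-\delta/4$. If $\kappa\le1/\epsilon$, the same holds for those of $J^\circ$, and we are done.

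Now let $\kappa>1/\epsilon$. If a boundary gap $j$ of an outlier window $W$ has $\hat d_j>10r/\epsilon$, then $d_j>8r/\epsilon$. Hence $d_j-w(W)>\epsilon d_j/(1+\epsilon)>4r$, and $\ell_j\ge d_j-4r>w(W)$ from the start.

It remains to treat the boundary gaps of outlier windows that lie in the initial $A$. Call them *critical*. Every cut in $A$ has $0\le d_j\le12r/\epsilon=12\alpha/\epsilon^2$, so an accurate estimate of it falls in a bin.

Suppose $j<j'$ are lower boundary gaps of outlier windows $W$ and $W'$. Then $j$ does not touch $W'$, so $d_{j'}>d_j+4\alpha$. There are thus at most $3/\epsilon^2+1\le L$ critical lower boundary gaps, and likewise at most $L$ upper ones.

Say that round $u$ fails if one of the following occurs:

- a critical cut of $A$ is estimated inaccurately at binning, with probability at most $2Lp_u$;
- the cuts estimated inaccurately at binning weigh more than $\tau$, with probability at most $4Lp_u$ by Markov's inequality;
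- a certification is inaccurate, with probability at most $2Lp_u$.

Over all rounds, these probabilities sum to at most $\delta/4$.

Suppose no round fails, and let $j\in A$ be the lower boundary gap of an outlier window $W$. Its estimate exceeds $w(W)+3\alpha$. An accurate estimate of any $j'<j$ is at most $w(W)+\alpha$, and so lies in another bin. All cuts before $j$ in its bin are therefore inaccurately estimated, and together they weigh at most $\tau$. The increasing scan reaches $j$ and either marks it or certifies it. Since $A$ eventually becomes empty, $j$ is eventually certified. The decreasing scan treats upper boundary gaps in the same way. ∎

**Proof of Theorem 5.1.** Termination follows from Theorem 5.2. We may assume $\epsilon\le1$. With probability at least $1-\delta/2$, the event $\mathcal E$ holds and $d_{j^\star}$ is within $\alpha$ of the largest length of a cut. By Lemma 5.1(3), $d_{j^\star}>w(W)$ for every outlier window $W$. So $j^\star$ touches every outlier window.

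If $j^\star\le k$, then (4) shows that every outlier window has the form $[1,b]$. The increasing order is then valid by Lemma 5.1(3). The case $j^\star\ge n-k$ is symmetric.

Otherwise, the conclusion of Lemma 5.3 holds except with a further probability $\delta/2$. Let $W=[a,b]$ be an outlier window; by (4), $1<a\le b<n$. For $t\in W$,
$$S[t]\ge\min\{\ell_{a-1},\ell_b\}>w(W).$$
For $t<a$, no gap $j<t$ touches $W$, so $S[t]\le w(W)$. For $t>b$, no gap $j\ge t$ touches $W$, so again $S[t]\le w(W)$. The group is therefore a prefix of $\Omega$. ∎

The lower bounds use the following result [12, Lemma 1]. Suppose an algorithm stops almost surely on the unit-variance Gaussian instances $y$ and $z$. Let $N_i$ count its pulls of arm $i$, and let $\mathcal A$ be an event determined by its run. Then
$$\tfrac12\sum_i\mathbb E_y[N_i](y_i-z_i)^2\ge\mathrm{kl}\big(\mathbb P_y(\mathcal A),\mathbb P_z(\mathcal A)\big),\tag5$$
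where $\mathrm{kl}$ is the binary relative entropy. For Bernoulli arms, $\mathrm{kl}(y_i,z_i)$ replaces $(y_i-z_i)^2/2$.

**Proof of Lemma 5.4.** Let $\hat\sigma$ be the output.

*Part 1.* Let $X$ be a random pattern that meets each block independently with probability $1/2$, in a uniformly chosen arm. For $i\in X$, put $p(X,i)=\mathbb P_X(\hat\sigma=\sigma(X\setminus\{i\}))$. These are probabilities of disjoint errors, so $\sum_{i\in X}p(X,i)\le\delta$.

Draw $i$ uniformly from $\bigcup_j\mathcal B_j$, and draw $X'$ from the law of $X$ conditioned to miss the block of $i$. The pair $(X'\cup\{i\},i)$ takes each value $(x,i_0)$ with $i_0\in x$ with probability $\frac2m\mathbb P(X=x)$. Hence $\mathbb E\,p(X'\cup\{i\},i)\le2\delta/m$.

Apply (5) to the event $\{\hat\sigma=\sigma(X')\}$, and use $\mathrm{kl}(p',p)\ge p'\log\frac1p-\log2$. This gives
$$\frac{\lambda^2}2\,\mathbb E_{X'}N_i\ge0.9\log\frac1{p(X'\cup\{i\},i)}-\log2.$$
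By Jensen's inequality and $m/\delta\ge10$, the right side has mean at least $0.9\log\frac m{2\delta}-\log2\ge0.3\log\frac m\delta$. Since $X$ misses each block with probability $1/2$,
$$\mathbb E[\mathbb E_XT]\ge\frac{mq}2\,\mathbb E[\mathbb E_{X'}N_i]\ge0.3\,\frac{mq}{\lambda^2}\log\frac m\delta.$$

*Part 2.* Put $t=\lfloor q/\lambda^2\rfloor$ and $\mathcal A=\{T\le t,\ \hat\sigma\ne\emptyset\}$, so that $\mathbb P_\emptyset(\mathcal A)\le0.1$. Truncate the run after $t$ pulls. In the truncated run, some $i\in\mathcal B_1$ has $\mathbb E_\emptyset N_i\le t/q\le\lambda^{-2}$. By (5) and Pinsker's inequality, $\mathbb P_{\{i\}}(\mathcal A)\le0.1+0.5$. Therefore $\mathbb P_{\{i\}}(T\ge t+1)\ge0.3$. ∎

**Proof of Theorem 5.3.** Put $G=2\gamma_0$. A *ladder* is a set of arms with consecutive expected rewards $G$ apart. We build three families $\{y^X\}$ in which any valid ranking determines $\sigma(X)$, so that Lemma 5.4 applies. Each contains a ladder with more than $\lceil k\rceil$ gaps, so $\gamma(y^X)\ge G$.

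The arms of a block share one base value. To remove ties, add the same sufficiently small generic vector to all members of a family. This preserves $\gamma\ge\gamma_0$ and all outlier groups, since these are defined by strict inequalities.

*Family I.* Put $m=\min\{\lceil k\rceil-2,\lfloor n/8\rfloor\}$ and $q=\lfloor n/(4m)\rfloor$. Then $m\ge\max\{1,k/8\}$ and $n/8\le mq\le n/4$. Place the blocks at $0$ and one *marker* arm at $12G$. The other arms form a ladder descending from $0$. Take $\lambda=156G$.

The marker together with $X$ is an outlier group, because $12G>(1+\epsilon)G$ and $m+1<k$. A nonempty $X$ is itself an outlier group, because $144G>(1+\epsilon)12G$. So $X$ is exactly the set of arms ranked before the marker. Since $\log\frac m\delta\ge\frac12\log\frac k\delta$, Lemma 5.4 gives the term $cn\gamma_0^{-2}\log\frac k\delta$.

*Family II.* For $\epsilon>1/16$, the second term follows from the first, so let $\epsilon\le1/16$. Put $m=1$, $q=\lfloor n/4\rfloor$, $h=4\epsilon G$ and $\lambda=2h\le G/2$. Place the block at $0$ and a top arm at $2G+2h$. All but one of the other arms form a ladder descending from $0$. The last, the bottom arm, lies $2G+h$ below the ladder.

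If $X=\emptyset$, the top arm is an outlier group, because $2G+2h>(1+\epsilon)(2G+h)$. Otherwise the top gap shrinks to $2G$, and the bottom arm is an outlier group, because $2G+h>(1+\epsilon)2G$. The first arm of the ranking thus determines $\sigma(X)$. Lemma 5.4 gives the term $cn(\epsilon\gamma_0)^{-2}\log\frac1\delta$.

*Family III.* For $M<16$, the third term follows from the second, so let $M\ge16$. Put
$$m=\lfloor M/8\rfloor,\quad q=\lfloor\kappa/(4m)\rfloor\ge2,\quad h=2\epsilon G,\quad\lambda=2h,\quad G_j=G+3h(m-j).$$
Start from a center arm. Going down, place single arms $i_1,\dots,i_m$ and then a ladder. Going up, place $\mathcal B_1,\dots,\mathcal B_m$ and then a ladder. At most $1+m+mq\le\kappa/2<k$ arms lie outside the ladders. Since $n\ge2k+\kappa$, each ladder can be given more than $k+3$ arms.

The two gaps at the center have *level* $0$ and length $G_0+h$. The two gaps of level $j\ge1$ are the gap below $i_j$, of length $G_j+2h$, and the gap above $\mathcal B_j$, of length $G_j+3h$. Raising an arm of $\mathcal B_j$ shortens the latter to $G_j+h$. It leaves the gap below $\mathcal B_j$ unchanged, because $q\ge2$.

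Every gap without a level has length at most $G=G_m$. So a gap of level $j$ exceeds by at least $h$ every gap of a later level and every gap without a level. All gaps are at most $G+(3m+1)h\le2G$. A difference of at least $h$ between two gaps therefore implies a ratio greater than $1+\epsilon$. Consequently:

- if $X$ meets $\mathcal B_j$, then the center, $i_1,\dots,i_j$ and $\mathcal B_1,\dots,\mathcal B_{j-1}$ form an outlier group;
- if $X$ misses $\mathcal B_j$, then the center, $i_1,\dots,i_{j-1}$ and $\mathcal B_1,\dots,\mathcal B_j$ form an outlier group.

Thus $X$ meets $\mathcal B_j$ exactly when $i_j$ is ranked before $\mathcal B_j$. We have $mq\ge\kappa/8$ and $m/\delta\ge10M/16\ge\sqrt M$. Lemma 5.4 gives the term $c\kappa(\epsilon\gamma_0)^{-2}\log M$.

The largest of the three terms is at least a third of their sum, which proves the Gaussian claim.

For Bernoulli rewards, note that each family lies in an interval of length $O(nG)$. If $\gamma_0\le c/n$, we can translate it into $[1/4,3/4]$. There a shift by $\lambda$ has relative entropy at most $6\lambda^2$, so only the constant in Lemma 5.4(1) changes. ∎

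The analysis of EV needs one more lemma. It bounds the exploration error in a norm chosen from the same data, without a factor $\log n$.

**Lemma 5.5.** *In epoch $s$ of EV there are random variables $\xi_1,\xi_2\ge0$, each with second moment at most $5\cdot4^{-s}$, such that*
$$\hat D\ge D(y)-\xi_1,\qquad D(y)\ge F(y;\Omega,v)\ge\hat D-\xi_2.$$

*Proof.* Let $(\Omega^*,v^*)$ attain $D(y)$, and put $\xi_1=\|\hat y^U-y\|_{v^*}$ and $\xi_2=\|\hat y^U-y\|_{v_U}$. The inequalities follow from (3).

Imagine an infinite supply of batches drawn in advance for each arm. Let $e_{i,u}$ be the error of the mean of the first $u$ batches of arm $i$, and put $Z_i=\sum_{u\ge1}(e_{i,u}^2-4^{-s})_+$. Integrating the tail bound $\mathbb P(e_{i,u}^2>x)\le2e^{-u4^sx/2}$ over $x>4^{-s}$ gives
$$\mathbb EZ_i\le4\cdot4^{-s}\sum_{u\ge1}\frac{e^{-u/2}}u\le4\cdot4^{-s}.$$
Since $\xi_1^2\le4^{-s}+\sum_iv_i^*Z_i$ and $v^*$ is deterministic, $\mathbb E\xi_1^2\le5\cdot4^{-s}$.

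Because $I_t\sim v_t$,
$$\mathbb E\xi_2^2=\frac1n\,\mathbb E\sum_{t=1}^n\big(\hat y^t_{I_t}-y_{I_t}\big)^2.$$
Each summand equals some $e_{i,u}^2$. No pair $(i,u)$ occurs twice, because the chosen arm then receives another batch. The sum is therefore at most $n4^{-s}+\sum_iZ_i$, and $\mathbb E\xi_2^2\le5\cdot4^{-s}$. ∎

**Proof of Theorem 5.4.** Write $D=D(y)$.

*(a)* Assume $\mathbb E_yT<\infty$, and choose a probability vector $v$ with $\mathbb E_yN_i=v_i\,\mathbb E_yT$. Call a set of arms *popular* if, under $y$, it is a prefix of the output with probability greater than $1/2$. Any two popular sets are prefixes of a common ranking, so they are nested. Hence a single ranking $\Omega$ has every popular set as a prefix.

Let $z$ have distinct coordinates, and suppose $\Omega$ is not valid for $z$. Then some outlier group $O$ of $z$ is not popular. The event that $O$ is not a prefix of the output has probability at least $1/2$ under $y$, and at most $\delta$ under $z$. By (5),
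$$\mathbb E_yT\cdot\|z-y\|_v^2\ge2\,\mathrm{kl}(\tfrac12,\delta)\ge\log\frac1{4\delta}.$$
The set of $z$ for which $\Omega$ is invalid is open, so vectors with distinct coordinates are dense in it. Taking the infimum over $z$ and using $F(y;\Omega,v)\le D$ proves (a).

*(b) Correctness.* Condition on the exploration in epoch $s$. The variables $V_i=\sqrt{\lceil Bv_i\rceil}\,(\bar y_i-y_i)$ are independent and 1-sub-Gaussian, and $B\|\bar y-y\|_v^2\le\sum_iV_i^2$. For an independent standard normal $g$,
$$\mathbb Ee^{(1-\eta)V_i^2/2}=\mathbb Ee^{\sqrt{1-\eta}\,gV_i}\le\mathbb Ee^{(1-\eta)g^2/2}=\eta^{-1/2}.$$
An invalid $\Omega$ can be returned only if $\|\bar y-y\|_v>(1-3\eta)\hat D$, which forces $\sum_iV_i^2>\beta_s$. This has probability at most $\eta^{-n/2}e^{-(1-\eta)\beta_s/2}\le\delta/(2s^2)$. The sum over $s$ is less than $\delta$.

For distinct expected rewards, (a) and Theorem 5.2 show that $H<\infty$. Termination then follows from the cost bound, which we prove next.

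*(b) Cost.* Let $s_0$ be the first epoch with $\theta_{s_0}\le2D$, and put $\beta=\beta_{s_0+2}$. Then $4^{s_0}=O(1+H\eta^{-3})$. Set $B=0$ in an epoch without verification. In every epoch, $B\le2\beta_s/\theta_s^2$.

For $s<s_0$, a verification requires $\xi_2\ge\hat D-D\ge\theta_s/2$. By Lemma 5.5 and Markov's inequality, this has probability at most $20\eta^3$. Summing a geometric series, these epochs contribute $O(\eta^3\beta/D^2)$ to the expected sum of the budgets $B$.

For $s\ge s_0$, call the epoch *good* if both of the following hold:

1. $\max\{\xi_1,\xi_2\}\le\eta D$.
2. If a verification takes place, then $\|\bar y-y\|_v\le\eta\hat D$.

Condition 1 fails with probability at most $10\eta\theta_s^2/D^2\le40\eta$. When it holds, $\hat D\ge(1-\eta)D$, and so $B\le(1+O(\eta))\beta_s/D^2$. Given the exploration, a verification has $\mathbb E\|\bar y-y\|_v^2\le n/B$ and $B\hat D^2\ge n\eta^{-3}$. So condition 2 fails with conditional probability at most $\eta$. Thus, given that epoch $s$ is reached,
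$$\mathbb P(\text{not good})\le41\eta\le\tfrac18,\qquad\mathbb E[B\,\mathbf 1\{\text{not good}\}]=O(\eta\beta_s/D^2).$$

A verification in a good epoch ends the algorithm, because (3) and Lemma 5.5 give
$$F(\bar y;\Omega,v)\ge\hat D-\eta D-\eta\hat D>(1-3\eta)\hat D.$$
There is thus at most one such verification. Epochs $s_0,s_0+1,s_0+2$ therefore contribute at most $(1+O(\eta))\beta/D^2$.

A good epoch $s\ge s_0+2$ always verifies, since $\theta_s\le D/2\le\hat D$. So epoch $s_0+2+u$ is reached with probability at most $(41\eta)^u$. As $\beta_{s_0+2+u}\le(1+u)\beta$, the epochs with $u\ge1$ contribute $O(\eta\beta/D^2)$.

Exploration and rounding take at most $3n4^s$ pulls in epoch $s$, and hence $O(n4^{s_0})$ pulls in expectation overall. Altogether,
$$\mathbb E_yT\le(1+O(\eta))\frac{H\beta}2+O(n4^{s_0}).$$
Substituting $\beta$ and $\log(s_0+2)=O(\log\log(e+H)+\log\frac1\eta)$ proves (b).

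*(c)* Take Family II with $G=1$, so that $h=4\epsilon$ and $n\le16/h^2$. Choose the tie-breaking perturbation smaller than $h/100$ in every coordinate. Lemma 5.4(2) gives an instance $y=y^{\{i\}}$ with $\mathbb E_yT\ge cn/h^2$. It remains to show that $H(y)=O(h^{-2})$.

Give radius $r_j=h/5$ to four arms: the bottom arm, the lowest ladder arm, arm $i$ and the top arm. Give radius $r_j=1/4$ to all other arms. Suppose $|z_j-y_j|\le r_j$ for every $j$.

The bottom gap of $z$ exceeds $2+h/2$, and its top gap is less than $2+h/2$. By (2), all its other gaps are less than $2$. So gap $1$ is the largest gap of $z$, and it must touch every outlier window. By (4), each outlier window of $z$ has the form $[1,b]$ with $b<k$. These positions hold the same arms in $z$ as in $y$, because the ladder keeps its order. The increasing order $\Omega$ of $y$ is therefore valid for $z$.

Hence every $z$ for which $\Omega$ is invalid satisfies $\sum_jr_j^{-2}(z_j-y_j)^2\ge1$. Taking $v_j$ proportional to $r_j^{-2}$ gives
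$$H(y)\le2\sum_jr_j^{-2}\le\frac{200}{h^2}+32n\le\frac{712}{h^2}.$$
Since $h\le1$, it follows that $\mathbb E_yT\ge c(H+1)n$. ∎
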